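# Safe Policy Iteration with a Square-Root Number of Policy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe and conservative policy iteration never degrade the policy, but their convergence bounds are polynomial in the horizon $1/(1-\gamma)$. We show that, when the model is known, a different choice of target policies makes this dependence polylogarithmic and gives a fast algorithm for sparse Markov decision processes.

For a finite discounted process with $m$ state–action pairs, our randomized algorithm produces, with high probability, a sequence of policies whose values never decrease in any state and whose last element is $\epsilon$-optimal. It uses $\widetilde O(\sqrt m)$ approximate policy evaluations, with auxiliary rewards or in adjoint form. The total cost is $\widetilde O(\mathrm{nnz}\sqrt m)$ real arithmetic operations, where $\mathrm{nnz}$ counts the nonzero transition probabilities. The horizon and the accuracy enter only through logarithms. With $n$ states and boundedly many actions and successors, the cost is $\widetilde O(n^{3/2})$, whereas the earlier bounds of this kind known to us exceed $n^2$.

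**Keywords:** Markov Decision Process, Safe Policy Iteration, Policy Evaluation, Effective Horizon, Linear Programming

## 1. Introduction

Policy iteration solves a Markov Decision Process (MDP) by repeatedly evaluating a policy and improving it. Conservative Policy Iteration (Kakade and Langford, 2002) and Safe Policy Iteration (SPI, Pirotta et al., 2013; Metelli et al., 2021) move only part of the way toward a target policy, so that improvement can be certified. Metelli et al. allow the mixing coefficient to depend on the state and on the action. They also point out that the greedy policy need not be the best target.

The certified step is short because a small change of policy may cause a large change in the state distribution. Lemma 1 of Metelli et al. bounds this amplification by $\gamma/(1-\gamma)$, and their convergence bound contains $(1-\gamma)^{-3}$. Polynomial dependence on the horizon also appears in the bounds for Howard's algorithm (Ye, 2011) and policy mirror descent (Xiao, 2022; Ju and Lan, 2024). For long horizons, Howard's algorithm can take exponentially many iterations (Fearnley, 2010; Hollanders et al., 2012).

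Interior point methods depend on the horizon only logarithmically, but their linear systems are not policy evaluations. This matters because a policy can be evaluated in nearly linear time (Cohen et al., 2018), whereas the recent solver of Kelner (2026) for general sparse systems takes nearly quadratic time. For MDPs with $n$ states and boundedly many actions and successors, the comparison is as follows.

| Method | Operations, up to logarithms |
|---|---|
| Value iteration | $n/(1-\gamma)$ |
| Lee and Sidford (2015); van den Brand et al. (2021) | $n^{5/2}$ |
| Linear programming in matrix multiplication time (Cohen, Lee and Song, 2021; arXiv:2612.24403), with the exponent announced by OpenAI (2026) | $n^{9/4+o(1)}$ |
| This paper | $n^{3/2}$ |

The exponent $3/2$ is the one that Daitch and Spielman (2008) obtained for lossy flows, which correspond to deterministic transitions. We reach it for stochastic transitions. Our contributions are:

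1. a bound, independent of $\gamma$, showing that the state distribution of a full-support policy is highly sensitive in only a few directions (Section 3);
2. an improvement step that reduces to $\widetilde O(\sqrt m)$ regularized linear systems (Section 4);
3. a randomized method that solves all these systems with $\widetilde O(\sqrt m)$ evaluations in total (Section 5);
4. the resulting SPI algorithm for known finite MDPs (Theorem 12, Section 6).

Several ingredients come from earlier work. Relative perturbation bounds for Markov chains are due to O'Cinneide (1993) and, in terms of hitting probabilities, Thiede et al. (2015). Cutting long walks at random states goes back to Ullman and Yannakakis (1991). Section 4 combines multiplicative weights (Arora et al., 2012), width reduction (Christiano et al., 2011), and a linear step in the style of projective splitting (Eckstein and Svaiter, 2008). Karmarkar et al. (2025) reduce the number of matrix–vector products in matrix games by learning a low-rank model as the algorithm runs. Section 5 adapts inverse maintenance (Lee and Sidford, 2015) and online sampling (Cohen, Musco and Pachocki, 2016).

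The main new ingredients are the sensitivity bound and a rule that makes almost all weights of the linear systems nondecreasing, with a small total. One low-rank model then serves for a whole improvement step.

Section 2 fixes the notation, and Section 7 discusses the scope of the result.

## 2. Preliminaries

**Markov Decision Processes.** We consider a known MDP with $n$ states, action set $\mathcal A$, $m=n|\mathcal A|$ state–action pairs, rewards $r\in[0,1]^m$, and discount factor $\gamma\in[0,1)$. The transition matrix $P\in\mathbb R^{m\times n}$ has $\mathrm{nnz}\ge m$ nonzero entries. A policy $\pi$ is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$ in every state. This notion does not involve the initial distribution $\mu$, so we take $\mu$ uniform.

**Notation.** Products, quotients and maxima of vectors are entrywise. A weight vector next to a matrix stands for the corresponding diagonal matrix. For accuracy $\epsilon$ and failure probability $\delta$, the symbol $\widetilde O$ hides powers of $\log\frac{2m}{(1-\gamma)\epsilon\delta}$. An *operation* is a real arithmetic operation, comparison, square root, exponential, logarithm or random draw.

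**Matrix Notation for MDPs.** Let $E((s,a),v)=1$ if $s=v$ and $0$ otherwise, and put $B=E-\gamma P$. For a policy $\pi$, write
$$G=(I-\gamma P^\pi)^{-1},\qquad d=(1-\gamma)G^\top\mu,\qquad x(s,a)=d(s)\pi(a|s),$$
and $D=\mathrm{diag}(d)$, $X=\mathrm{diag}(x)$.

We use two standard facts. A positive vector $x$ is the occupancy measure of the policy $\pi(a|s)\propto x(s,a)$ exactly when $B^\top x=(1-\gamma)\mu$. Also, $BV\ge r$ implies $V\ge V^*$.

**Policy Evaluation.** An *evaluation* of $\pi$ multiplies a given vector by $G$, $BG$, or one of their transposes, to a prescribed inverse-polynomial accuracy. The first two products give the values and advantages for an auxiliary reward. The transposes compute occupancies.

**Lemma 1** (Cohen et al., 2016, 2018; see also Ahmadinejad et al., 2019). *A system in $I-\gamma P^\pi$ or its transpose can be solved to relative error $\zeta$, with probability $1-\delta$, in $\mathrm{nnz}\cdot\mathrm{polylog}\frac{2m}{(1-\gamma)\zeta\delta}$ operations.*

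## 3. Bound on the Sensitivity of a Policy

Fix a policy $\pi$ with full support and define its *sensitivity matrix*
$$T=XBGD^{-1}\in\mathbb R^{m\times n}.$$
Since $E^\top XB=D(I-\gamma P^\pi)$, we have
$$E^\top T=I,\qquad T^\top\xi=\mathbf 1\iff B^\top X\xi=(1-\gamma)\mu. \tag{1}$$
Thus $T$ describes the feasible multiplicative changes $\xi$ of the occupancy measure.

Give each path of states the product of the entries of $\gamma P^\pi$ along it as its weight. For a set of states $Z$, let $G_Z(u,v)$ be the total weight of the paths from $u$ to $v$ that avoid $Z$, endpoints included. Put $T^Z=XBG_ZD^{-1}$.

The *backward walk* moves from $v$ to $u$ with probability $\gamma d(u)P^\pi(v|u)/d(v)$, and stops with the remaining probability. Let $h_Z(v,s)$ be the probability that this walk, started at $v$, visits $s$ without first visiting $Z\setminus\{s\}$. The visit at time zero counts.

**Lemma 2.** *The matrix $T-T^Z$ has rank at most $|Z|$. For all $s,a,v$,*
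$$|T^Z((s,a),v)|\le 1,\qquad \sum_{a}T^Z((s,a),v)^2\le 2h_Z(v,s).$$

**Proof.** Split each path that meets $Z$ at its last visit to $Z$. This expresses every column of $G-G_Z$ as a combination of the columns of $G$ indexed by $Z$, which proves the rank bound.

If $v\in Z$, column $v$ of $T^Z$ is zero. Otherwise, let $\Gamma$ be the weight of the paths from $s$ to $v$ that avoid $Z\cup\{s\}$ after their first state. Reversing these paths gives $h_Z(v,s)=d(s)\Gamma/d(v)$. Splitting at the last visit to $s$ gives
$$G_Z(\cdot,v)=G_Z(\cdot,s)\Gamma+G_{Z\cup\{s\}}(\cdot,v).$$
Therefore
$$T^Z((s,a),v)=\frac{x(s,a)}{d(v)}\Big[\Gamma\big(G_Z(s,s)-\gamma P_{s,a}G_Z(\cdot,s)\big)-\gamma P_{s,a}G_{Z\cup\{s\}}(\cdot,v)\Big].$$
The bracket is a difference of two nonnegative terms, because $G_Z(u,s)\le G_Z(s,s)$. Under $\pi(\cdot|s)$, the first has mean $\Gamma$ if $s\notin Z$ and is zero otherwise. The second has mean at most $\Gamma$.

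Hence $T^Z((s,\cdot),v)$ is a difference of two nonnegative vectors, each with sum at most $h_Z(v,s)\le1$. Both inequalities follow. ∎

Let $N=m+n$. We divide the $N$ coordinates into *rows* $R$ (state–action pairs) and *columns* $C$ (states). For $w\in\mathbb R^N_{\ge0}$, define
$$A_w=w_R^{1/2}\,T\,w_C^{1/2},\qquad \Psi(w)=\log\det(I+A_w^\top A_w),\qquad \mathrm{size}(w)=\sum_i\min\{1,w_i\}.$$

**Theorem 3.** *For every full-support policy, every discount factor and every $w\ge0$,*
$$\Psi(w)\le 2\,\mathrm{size}(w)\log\big(3+N^2\|w\|_\infty^2\big).$$

**Proof.** We show that $A_w=A'+A''$ with
$$\mathrm{rank}(A')+\|A''\|_F^2\le2\,\mathrm{size}(w).$$
A row or column of weight above one can be put in $A'$ at a cost of one in rank, so assume $w\le1$.

Include each state $s$ in $Z$ independently with probability $\beta_s=\max_a w_{(s,a)}$. The quantity $h_Z(v,s)$ does not depend on whether $s\in Z$. Thus $\beta_s\,\mathbb E h_Z(v,s)$ is the probability that $s$ is the first state of $Z$ visited by the backward walk from $v$. These probabilities sum over $s$ to at most one. Lemma 2 gives
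$$\mathbb E\,\|w_R^{1/2}T^Zw_C^{1/2}\|_F^2\le2\sum_{v\in C}w_v,\qquad \mathbb E|Z|\le\sum_{i\in R}w_i.$$
Some $Z$ therefore yields the decomposition.

The entries of $T=T^\emptyset$ lie in $[-1,1]$, so each singular value of $A_w$ is at most $N\|w\|_\infty$. Beyond the first $\mathrm{rank}(A')$, the squared singular values sum to at most $\|A''\|_F^2$. Applying $\log(1+u)\le u$ to these proves the claim. ∎

**Remark 1 (Comparison with Metelli et al., 2021).** Their Lemma 1 bounds the worst direction of policy change. Theorem 3 limits the number of bad directions. With all weights equal to $N^{-1/2}$, it shows that only $O(\sqrt N\log N)$ singular values of $T$ exceed $\sqrt N$.

## 4. Exact Policy Improvement Step

Put
$$K=\begin{pmatrix}0&T\\-T^\top&0\end{pmatrix}.$$
Section 6 reduces policy improvement to the following problem. Given $b\in\mathbb R^N$, find $y$ such that $z=b+Ky$ satisfies
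$$\begin{gathered}
y_i,z_i>-\tfrac1{16},\qquad (y_i+\tfrac1{16})(z_i+\tfrac1{16})\ge1\qquad(i\in R),\\
z_i\ge-\tfrac1{16}\quad(i\in C),\qquad b^\top y\le700N.
\end{gathered} \tag{2}$$

**Assumption 1.** *There is $y^\circ\ge0$ such that $z^\circ=b+Ky^\circ$ is nonnegative, vanishes on $C$, and satisfies $\|y^\circ\|_1+\|z^\circ\|_1+y^{\circ\top}z^\circ\le10^5N$.*

The algorithm does not need to know $y^\circ$. In this section, Assumption 1 holds and linear systems are solved exactly.

### 4.1 The Update Rule

Choose powers of two
$$\lambda=\Theta(\sqrt N),\qquad \theta=\Theta(\log^{-2}N),\qquad W\in[8N,16N).$$
The constant in $\lambda$ is sufficiently large, and the one in $\theta$ is sufficiently small.

Each coordinate has multiplicative weights $p_i,q_i$, which enforce the lower bounds on $z_i,y_i$ respectively, and a *floor* $f_i$. It is *heavy* if $f_i=\lambda$, and *light* otherwise. We also keep a growing set $\mathcal P$ of *promoted* coordinates. Define
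$$w_i=\begin{cases}W&\text{if $i$ is heavy},\\ \max\{f_i/\lambda,\ \theta\,\mathbf 1[i\in\mathcal P]\}&\text{if $i$ is light}.\end{cases}$$
Set $\rho_i=w_i$, except on heavy rows. There $\rho_i$ is any number within a factor two of $(\lambda+p_i)/(\lambda+q_i)$, changed only after a step.

**Algorithm 1.** Start with $p=f=\mathbf1$, $q_R=\mathbf1$, $q_C=0$ and $\mathcal P=\emptyset$. Repeat the following until the sum $t$ of the step sizes reaches $17\log(\lambda^2N)$.

1. Solve
$$y+\rho z=\max\{p,\rho q\},\qquad z=b+Ky. \tag{3}$$
If $p_i\ge\rho_iq_i$, set $e_i=\rho_iz_i^2$ and $\tau_i=\rho_i/(4p_i)$. Otherwise, set $e_i=y_i^2/\rho_i$ and $\tau_i=1/(4\rho_iq_i)$. Let $\mathcal E=\sum_i e_i$.
2. If some $i$ has $w_i<\theta$ and $-z_i>\max\{\lambda,8\mathcal E/(\theta\lambda)\}$, promote one such $i$ and return to 1.
3. Take the largest $\tau\le1/(16\lambda)$ such that $\tau\le\tau_i$ and $\tau z_i\ge-1$ for all $i$, and $\tau y_i\ge-1$ for all rows.
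4. For each row, let $\nu_i$ be $\sqrt{q_i/p_i}$ clipped to $[1/\lambda,\lambda]$. For all $i$, update
$$p_i\leftarrow p_i\exp(-\min\{\tau z_i,1\}),\qquad q_i\leftarrow q_i\exp(-\min\{\tau y_i,1\}).$$
On rows, also multiply $p_i$ by $\exp(\tau\nu_i)$ and $q_i$ by $\exp(\tau/\nu_i)$.
5. While some light $i$ has $\max\{p_i,q_i\}>2f_i$, halve the larger of $p_i,q_i$ and double $f_i$.

Return the $\tau$-weighted average of the vectors $y$.

A *step* is one execution of lines 3–5. Line 5 pays for each increase of a floor out of a multiplicative weight, so it never increases
$$\Phi=\sum_i(p_i+q_i+f_i).$$
It ensures $p_i,q_i\le2f_i\le\lambda$ on light coordinates. Over the whole run, it divides each weight by at most $\lambda$. The vector $w$ never decreases.

### 4.2 Convergence Guarantees

At a step, put $o_i=\min\{\tau p_iq_i,p_i,q_i\}$. We drop the index when discussing one coordinate.

**Lemma 4.** *Let $\alpha=\min\{\tau z,1\}$ and $\beta=\min\{\tau y,1\}$. Then*
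$$p\exp(-\alpha)+q\exp(-\beta)-p-q\le-\tau yz-\frac{\tau e}{8}-\frac{o}{32},$$
$$p\alpha^2+q\beta^2\le3(\tau e+o).$$

**Proof.** On rows, the exchange $(p,q,y,z,\rho)\leftrightarrow(q,p,z,y,1/\rho)$ lets us assume $p\ge\rho q$. On columns, this holds because $q=0$. Then $y=p-\rho z$ and $\tau p\le\rho/4$.

For $u\ge-1$, we have $\exp(-\min\{u,1\})\le1-u+u^2$. Hence
$$p\exp(-\alpha)-p\le-\tau pz+\tau^2pz^2\le-\tau yz-\tfrac34\tau e.$$

If $y\ge p/2$, then $q$ decreases by at least $\frac q2\min\{\tau p/2,1\}\ge o/4$.

If $y<p/2$, then $e=(p-y)^2/\rho\ge pq/4$. Write $y^-=\max\{-y,0\}$. The increase of $q$ is at most
$$2\tau qy^-\le2\tau py^-/\rho\le\tau e/2.$$
Since $\tau e/4\ge\tau e/8+o/32$ in this case, the first inequality follows.

For the second, $p\alpha^2\le\tau e/4$. Also $\tau q\le1/4$, so $o=\min\{\tau pq,q\}$. If $\tau p>1$, then $q\beta^2\le q=o$. Otherwise,
$$q\beta^2\le2q\tau^2p^2+2\tau^2q\rho e\le2o+2\tau e.\qquad∎$$

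**Lemma 5.** *Throughout the run, $\Phi\le\lambda N$ and*
$$\Phi+\sum_{\rm steps}\sum_i(\tau e_i+o_i)=O(N\log N). \tag{4}$$
*The output satisfies (2).*

**Proof.** We argue by induction on the steps. The additional multiplications in line 4 increase $p+q$ by at most
$$\begin{aligned}
3\tau(p\nu+q/\nu)&\le6\tau\sqrt{pq}+3\tau(p+q)/\lambda\\
&\le o/64+576\tau+39\tau(p+q)/\lambda.
\end{aligned} \tag{5}$$
The second inequality uses $6\tau\sqrt{pq}\le o/64+576\tau^2pq/o$ and $\tau\le1/(16\lambda)$.

Skew symmetry gives $y^\top z=b^\top y$. Summing Lemma 4 and (5), and using $\Phi\le\lambda N$ before each step, we obtain
$$\Phi+\frac1{64}\sum_{\rm steps}\sum_i(\tau e_i+o_i)+\sum_{\rm steps}\tau b^\top y\le3N+615tN. \tag{6}$$

The update rule and $p_i,q_i\le\Phi$ also give
$$\sum_{\rm steps}\tau(\nu_i-z_i)\le\log(\lambda\Phi),\qquad
\sum_{\rm steps}\tau(1/\nu_i-y_i)\le\log(\lambda\Phi). \tag{7}$$
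Both hold on rows. The first holds on columns with $\nu_i=0$.

By skew symmetry,
$$b^\top y=y^\top z^\circ+z^\top y^\circ-y^{\circ\top}z^\circ.$$
Assumption 1 and (7) therefore imply
$$\sum_{\rm steps}\tau b^\top y\ge-10^5N\big(t+\log(\lambda\Phi)\big).$$
One step multiplies $\Phi$ by at most three, so $\Phi\le3\lambda N$. Thus (6) bounds the left side of (4) by an absolute constant times $N\log(\lambda N)$. Our choice of $\lambda$ makes this at most $\lambda N$, completing the induction.

At termination, divide (7) by $t$. Its right sides become at most $1/17$. By Cauchy–Schwarz, the averages of $\nu_i$ and $1/\nu_i$ have product at least one. This proves the coordinate conditions in (2). Finally, (6) bounds the average of $b^\top y$ by $618N$. ∎

In particular, at most $\Phi/\lambda=O(\sqrt N\log N)$ coordinates ever become heavy. On heavy rows, $\rho_i\le2(1+N)\le W/2$, so $\rho\le w$ everywhere.

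**Lemma 6.** *Algorithm 1 takes $\widetilde O(\sqrt N)$ steps.*

**Proof.** There are $O(\lambda\log N)$ steps with $\tau=1/(16\lambda)$. By (4), it suffices to show that every shorter step has $\sum_i(\tau e_i+o_i)=\Omega(\theta\lambda)$. Consider a constraint in line 3 that is tight.

*Case $\tau=\tau_i$.* Light coordinates and heavy columns have $\tau_i\ge1/(8\lambda)$, so $i$ is a heavy row. By symmetry, assume $p\ge\rho q$. Then $\tau\ge1/(8(\lambda+q))$, which forces $q>\lambda$. Hence $p\ge\rho q\ge\lambda/4$ and $\tau pq=\rho q/4$. Thus $o\ge\lambda/16$.

*Case $\tau z_i=-1$.* If $w_i<\theta$, the failure of the promotion test gives $\tau\mathcal E\ge\theta\lambda/8$.

Equation (3) gives $e\ge\rho z^2$ whenever $z<0$. If $w_i\ge\theta$ and $i$ is not a heavy row, it follows that $\tau e\ge16\theta\lambda$.

For a heavy row, we have $\tau e\ge\rho(\lambda+q)\ge\lambda/2$. When $p<\rho q$, this follows from $e=\rho(q+1/\tau)^2$. When $p\ge\rho q$, it follows from $\tau e=\rho/\tau$ and $1/\tau\ge\max\{16\lambda,4q\}$.

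*Case $\tau y_i=-1$.* For a light row, $e\ge y^2/\rho\ge y^2$, so $\tau e\ge16\lambda$. For a heavy row, use the preceding argument and symmetry. ∎

The next lemma uses the sensitivity bound.

**Lemma 7.** *There are $\widetilde O(\sqrt N)$ promotions. The final weights $\bar w$ satisfy $\Psi(\bar w)=\widetilde O(\sqrt N)$.*

**Proof.** Consider a promotion of $i$. Let $(y,z)$ and $(y',z')$ solve (3) just before and after it, and put $\varphi=-z_i>\lambda$.

Call the promotion *persistent* if $z_i'<-\varphi/2$. In that case,
$$\mathcal E'\ge\theta\varphi^2/4>\max\{2\mathcal E,\theta\lambda^2/4\}.$$
A promotion requires $\theta>1/\lambda$. Moreover, $\mathcal E\le N^{O(1)}$, because $\|b\|_\infty=O(N)$ and $\|(\rho^{-1}+K)^{-1}\|\le W$. Hence only $O(\log N)$ persistent promotions can occur without an intervening step or nonpersistent promotion.

For a nonpersistent promotion, put $u=y'-y$ and $a=(Ku)_i\ge\varphi/2$. Equation (3) gives $u_j=-\rho_j(Ku)_j$ for $j\ne i$. Since $u^\top Ku=0$,
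$$u_i a=\sum_{j\ne i}u_j^2/\rho_j=\sum_{j\ne i}\rho_j(Ku)_j^2. \tag{8}$$
Also $y_i\ge p_i$, $y_i'\le p_i+\theta q_i+\theta\varphi/2$, and $q_i\le\lambda$. Together with (8), these give $0\le u_i\le3\theta a$.

Let $\mathcal P'$ contain the coordinates whose promotion is nonpersistent and which never become heavy. Write $K_j$ for row $j$ of $K$. For $i\in\mathcal P'$, define
$$\Theta_i=\bar w^{-1}+\theta\sum_{\substack{j\in\mathcal P'\\ j\text{ promoted before }i}}K_j^\top K_j.$$
Every $j$ in this sum has $\rho_j\ge\theta$ when $i$ is promoted. Thus (8) yields
$$u^\top\Theta_i u\le u_i^2/\theta+2u_i a\le15\theta a^2.$$
It follows that $\theta K_i\Theta_i^{-1}K_i^\top\ge1/15$. Adding the term for $i$ therefore multiplies the determinant by at least $16/15$. Since $\bar w_i\ge\theta$ on $\mathcal P'$,
$$|\mathcal P'|\log\tfrac{16}{15}\le\log\det\big(I+\bar w^{1/2}K^\top\bar wK\bar w^{1/2}\big)=2\Psi(\bar w).$$

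Theorem 3 and Lemma 5 give
$$\Psi(\bar w)=O(\log N)\big(\sqrt N\log N+\theta|\mathcal P|\big).$$
Counting the persistent promotions, heavy coordinates and steps as well, we obtain
$$|\mathcal P|\le O(\theta\log^2N)\,|\mathcal P|+\widetilde O(\sqrt N).$$
The constant in the first term is independent of $\theta$. Choose $\theta$ so that its coefficient is at most $1/2$. Both claims follow. ∎

Only the heavy rows have weights $\rho_i$ that can decrease. Their total movement is small.

**Lemma 8.** *Let $\chi_i=\log\frac{\lambda+p_i}{\lambda+q_i}$. Summing over steps and over rows already heavy at the start of the step,*
$$\sum(\Delta\chi_i)^2=\widetilde O(\sqrt N).$$

**Proof.** Line 5 does not affect these rows, and a step multiplies $p$ by at most three. Hence
$$(\Delta\log(\lambda+p))^2\le\frac{3p}{\lambda}(\Delta\log p)^2\le\frac6\lambda(p\alpha^2+\tau p\nu).$$
The analogous inequality holds for $q$. By Lemma 4, (4) and (5), the total is $O(N\log N/\lambda)$. ∎

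## 5. Approximate Policy Improvement Step

We now implement line 1 of Algorithm 1.

**Theorem 9.** *Under Assumption 1, problem (2) can be solved with probability $1-\delta$ using $\widetilde O(\sqrt N)$ products with $T$ or $T^\top$ and $\widetilde O(N^{3/2})$ further operations. It suffices to know $b$ and the products to accuracy $(\delta/N)^{O(1)}$.*

The proof occupies this section. Eliminating $y_C$ reduces (3) to a system in
$$H=\rho_R^{-1}+Tw_CT^\top.$$
We also use
$$H_0=w_R^{-1}+Tw_CT^\top.$$
The difference $H-H_0$ is a nonnegative diagonal matrix supported on the heavy rows. Every positive definite matrix below has norm and inverse norm polynomial in $N/\delta$.

### 5.1 Tolerance to Errors

Given an approximate solution $y$ of (3), define $z$ by the first equation of (3). That equation then holds exactly. Suppose $\|z-b-Ky\|_\infty\le N^{-c}$ for a sufficiently large constant $c$.

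Lemmas 4, 6 and 8 use only the first equation and the conclusions of Lemma 5. In Lemma 5, the skew-symmetry identities and the final average acquire inverse-polynomial errors. The gaps between $1/17$ and $1/16$, and between $618$ and $700$, absorb them. In Lemma 7, $\theta a^2\ge\lambda/4$, so the errors at worst replace $1/15$ by $1/16$. All guarantees of Section 4 therefore persist.

We will reuse a random sample across linear systems. To prevent the systems from depending on it, we mask each solution with noise, following Lee and Sidford (2015).

In the *ideal run*, every requested solution of (3) or of a system in $H_0$ is exact, apart from independent uniform noise in $[-\zeta,\zeta]$ in each coordinate. Here $\zeta$ is a sufficiently small inverse polynomial. In the *actual run*, we solve to error $\zeta'$ and add the same kind of noise. The two answers have total variation distance $O(N\zeta'/\zeta)$.

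Take $\zeta'$ polynomially smaller than $\delta\zeta$. The runs can then be coupled to agree, except with probability $\delta/10$, for as long as the solver is accurate. It thus suffices to prove the sampling guarantees in the ideal run, where the requests are independent of the sample.

### 5.2 Sampling the Columns

All entries of $w$ are powers of two. Divide each change of $w$ into $O(\log N)$ *stages*. A stage doubles some row weights or some column weights, but not both. Reach the initial $w$ in the same way, starting from a common weight of order $1/(\lambda N)$. There are $\widetilde O(\sqrt N)$ stages.

The *leverage* of column $T_v$ is
$$\ell_v=w_vT_v^\top H_0^{-1}T_v.$$
Initially $\ell_v\le1/N$, and a stage increases it by at most a factor two. We claim that
$$\sum_v\max_{\rm stages}\ell_v\le3\Psi(\bar w)=\widetilde O(\sqrt N). \tag{9}$$

Indeed, $\sum_v\ell_v=\sum_j\sigma_j^2/(1+\sigma_j^2)$, where the $\sigma_j$ are the singular values of $A_w$. This sum is nondecreasing in $w$ and is at most $\Psi(w)$. No leverage decreases in a row stage. The initial leverages and all increases in row stages therefore total at most $\Psi(\bar w)$.

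In a column stage, only the doubled columns can gain leverage. Concavity of $\log\det$ gives
$$\Delta\Psi\ge\mathrm{tr}\big((H_0')^{-1}(H_0'-H_0)\big)=\tfrac12\sum_{v\text{ doubled}}\ell_v'.$$
These stages contribute at most $2\Psi(\bar w)$, proving (9).

After each stage we estimate the leverages, as in Spielman and Srivastava (2011). Let $F$ stack $w_R^{-1/2}$ on $w_C^{1/2}T^\top$, so that $F^\top F=H_0$. For a standard Gaussian vector $g$, coordinate $v$ of
$$w_C^{1/2}T^\top H_0^{-1}F^\top g$$
is centered Gaussian with variance $\ell_v$. Thus $O(\log(N/\delta))$ solves give estimates satisfying
$$\max\{\ell_v,1/N\}\le\hat\ell_v\le4\ell_v+2/N.$$

Draw independent uniform thresholds $\omega_v\in[0,1]$ once. For each stage, let $\beta_v$ be a sufficiently large multiple of $\log(N/\delta)$ times the largest previous estimate of $\ell_v$, rounded up to a power of two and capped at one. Use $1/N$ as the first estimate. Keep column $v$ if $\omega_v\le\beta_v$, and give it weight $w_v/\beta_v$.

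We use the following form of the matrix Chernoff bound (Tropp, 2012). Suppose a positive definite matrix is the sum of a fixed positive semidefinite matrix and positive semidefinite rank-one terms. Keep each term independently, with probability at least the minimum of one and a sufficiently large multiple of its leverage times $\log(N/\delta)$. Rescale each kept term by the inverse of its probability. The result lies between $1/2$ and $3/2$ times the original matrix, except with probability $(\delta/N)^c$, for any fixed $c$.

In the ideal run, the probabilities $\beta_v$ are independent of the thresholds. The sampled version of $H_0$ therefore satisfies this bound at every stage. Adding $H-H_0$ gives the same guarantee for $H$.

The sample only grows. By (9) and the scalar Chernoff bound, its final size is $\widetilde O(\sqrt N)$. Each sampled weight changes $O(\log N)$ times.

### 5.3 Maintaining a Small Preconditioner

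Let $U$ have as columns the sampled vectors $T_v$ and the unit vectors of the heavy rows. Its width is at most $k=\widetilde O(\sqrt N)$. The sampled version of $H$ has the form
$$\widetilde H=w_R^{-1}+U\Lambda U^\top,$$
with $\Lambda$ positive and diagonal. Woodbury's identity gives
$$\widetilde H^{-1}=w_R-w_RU(\Lambda^{-1}+U^\top w_RU)^{-1}U^\top w_R. \tag{10}$$
For $H_0$, omit the unit vectors. We do not store $U$. A product with it or its transpose costs one product with $T$ or $T^\top$.

Put $Y=U^\top w_RU+\varsigma I$, where $\varsigma>0$ is inverse polynomial and at most half of every entry of $\Lambda^{-1}$ that can occur. We store a matrix $\widetilde Y$ satisfying
$$\widetilde Y\preceq Y\preceq4\widetilde Y. \tag{11}$$
We also store the inverses of $\widetilde Y$, of $\Lambda^{-1}+\widetilde Y$, and of the principal submatrix of the latter indexed by sampled columns.

These are constant-factor preconditioners for $Y$ and for the small systems in (10). Preconditioned Richardson iteration solves those systems in $O(\log(N/\delta))$ iterations. A second Richardson iteration, preconditioned by (10), solves a system in $H$ or $H_0$. Both iterations are contractions, so errors in the products are amplified only polynomially. Each solve costs $\widetilde O(1)$ products and $\widetilde O(N+k^2)$ operations.

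It remains to maintain (11).

**Adding a column.** Suppose $Y$ is bordered by a vector $g$ and a diagonal entry $g_0$. Compute $h=Y^{-1}g$ and $\sigma=g_0-g^\top h$. The new matrix is
$$J^\top\mathrm{diag}(Y,\sigma)J,\qquad J=\begin{pmatrix}I&h\\0&1\end{pmatrix}.$$
Replace $\widetilde Y$ by $J^\top\mathrm{diag}(\widetilde Y,\sigma)J$. This borders $\widetilde Y$, and preserves both (11) and $\det Y/\det\widetilde Y$.

**Increasing row weights.** The inequality $\widetilde Y\preceq Y$ persists. Run the power method on $\widetilde Y^{-1}Y$ from a fresh Gaussian vector. With high probability, $O(\log(N/\delta))$ iterations give $u$ whose quotient $u^\top Yu/u^\top\widetilde Yu$ is at least two thirds of the maximum.

If this quotient is at most two, (11) holds. Otherwise, put $\Delta=Y-\widetilde Y$, make the symmetric rank-one update
$$\widetilde Y\leftarrow\widetilde Y+\frac{\Delta uu^\top\Delta}{u^\top\Delta u},$$
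and repeat. Cauchy–Schwarz shows that the update preserves $\widetilde Y\preceq Y$. It at least doubles $u^\top\widetilde Yu$ and, having rank one, at least doubles $\det\widetilde Y$.

Adding a column changes $\log\det Y$ by at least $\log\varsigma$, and the final value of $\log\det Y$ is at most $\widetilde O(k)$. Weight increases therefore raise it by $\widetilde O(k)$ in total. Since $\log\det Y-\log\det\widetilde Y\ge0$, there are $\widetilde O(k)$ rank-one updates.

With approximate products, each of these two kinds of update has an arbitrarily small inverse-polynomial error. After an update, increase $\varsigma$ by a bound on that error. This restores $\widetilde Y\preceq Y$ exactly, without changing the stored matrices. We choose the accuracy so that $\varsigma$ grows by a factor at most $1+1/N$ overall, which leaves the preceding bounds valid.

Every bordering, rank-one update or change of one sampled weight costs $O(k^2)$ operations on the stored inverses. Their total cost is $\widetilde O(N^{3/2})$.

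### 5.4 Updating the Heavy Rows

We use a dyadic refresh schedule (see Lee and Vempala, 2021). Choose $L=O(\log N)$ so that $2^L$ exceeds the step bound of Lemma 6.

When a row becomes heavy, set $\rho_i=\exp(\chi_i)$, and regard $\chi_i$ as constant at earlier times. After step $l$, for each $j<L$ with $2^j\mid l$, reset $\rho_i=\exp(\chi_i)$ whenever $\chi_i$ differs by more than $1/(4L)$ from its value after step $l-2^j$.

The time since a row's last reset splits into at most $2L$ dyadic intervals, none of which triggered a reset. Thus $|\log\rho_i-\chi_i|\le1/2$, as Algorithm 1 requires.

Let $r_{l,j}$ count the resets at level $j$ after step $l$. Cauchy–Schwarz and Lemma 8 give
$$\sum_l r_{l,j}=\widetilde O(2^j\sqrt N).$$
Level $j$ is used only $\widetilde O(2^{-j}\sqrt N)$ times, so
$$\sum_l\sqrt{r_{l,j}}=\widetilde O(\sqrt N).$$

Matrices of order $r$ can be multiplied and inverted in $O(r^{5/2})$ operations (Coppersmith and Winograd, 1990). By Woodbury's identity and blockwise multiplication, changing $r\le k$ diagonal entries then costs $O(k^2\sqrt r)$ on a stored inverse. All resets together cost $\widetilde O(N^{3/2})$.

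In total, there are $\widetilde O(\sqrt N)$ solves and power-method tests. A union bound over them completes the proof of Theorem 9. ∎

## 6. Application to Safe Policy Iteration

Let $C_0=2\cdot10^4$. Call a policy *$\eta$-centered* if its occupancy $x$ admits a vector $V$ such that $g=BV-r$ satisfies
$$x_ig_i\ge\eta\quad\text{for all }i,\qquad x^\top g\le C_0m\eta.$$
The algorithm never needs to compute $V$.

For such a policy, $V\ge V^*$ and $x^\top g=(1-\gamma)\mu^\top(V-V^\pi)$. Hence
$$\|V^*-V^\pi\|_\infty\le\frac{C_0nm\eta}{1-\gamma}. \tag{12}$$

**Lemma 10.** *For any real reward vector, one solution of (2) turns an $\eta$-centered policy into a policy whose occupancy $x'\ge x/16$ admits $g'=BV'-r$ with*
$$x_i'g_i'\ge\tfrac94\eta\quad\text{for all }i,\qquad x'^\top g'\le9200\,m\eta.$$
*In particular, the new policy is both $2\eta$-centered and $\eta/2$-centered.*

**Proof.** Let $T$ be the sensitivity matrix of the given policy $\pi$, and put $c=X(BV^\pi-r)/\eta$. Then $E^\top c=0$. For every $V$,
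$$X(BV-r)/\eta=c+Tu,\qquad u=D(I-\gamma P^\pi)(V-V^\pi)/\eta.$$

Call $(\xi,\psi)$ *feasible* if $T^\top\xi=\mathbf1$ and $\psi=c+Tu$ for some $u$. By (1), this $u$ equals $E^\top\psi$. On feasible pairs,
$$\xi^\top\psi=c^\top\xi+\mathbf1^\top\psi,$$
which is linear in the pair. Centeredness provides a feasible pair $(\mathbf1,\psi^\circ)$ with $\psi^\circ\ge\mathbf1$ and $\mathbf1^\top\psi^\circ\le C_0m$.

Take $b=\frac12(c,\mathbf1)$. Assumption 1 holds with
$$y^\circ=\tfrac12(\mathbf1,E^\top\psi^\circ),\qquad z^\circ=\tfrac12(\psi^\circ,0).$$
Given a solution $(y,z)$ of (2), define
$$\xi=2(y_R+Ez_C),\qquad\psi=2z_R.$$
This pair is feasible by (1). Since $E^\top z_R=y_C$,
$$\xi^\top\psi=4y^\top z\le2800N\le5600m.$$

Now put $\xi'=(3\xi+\mathbf1)/4$ and $\psi'=(3\psi+\psi^\circ)/4$. By (2),
$$\xi'\ge\tfrac32(y_R+\tfrac1{16})+\tfrac1{16},\qquad \psi'\ge\tfrac32(z_R+\tfrac1{16}).$$
Thus $\xi'\ge1/16$ and $\xi'\psi'\ge9/4$. Linearity gives $\xi'^\top\psi'\le4200m+5000m$.

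By (1), $x'=X\xi'$ is the occupancy of the policy
$$\pi'(a|s)\propto\pi(a|s)\xi'(s,a).$$
Taking $g'=\eta X^{-1}\psi'$ proves the lemma. ∎

These policies serve as targets for the per-state update of Metelli et al. (2021). The next lemma is a version of policy switching (Chang et al., 2004) that tolerates evaluation errors.

**Lemma 11.** *Let $\widehat\Delta$ estimate $V^{\bar\pi}-V^\pi$ within $\zeta$ in every state, and put $\kappa=2\zeta/(1-\gamma)$. Set $\alpha(s)=\mathbf1[\widehat\Delta(s)>\kappa]$ and*
$$\pi'(\cdot|s)=\alpha(s)\bar\pi(\cdot|s)+(1-\alpha(s))\pi(\cdot|s).$$
*Then $V^{\pi'}\ge\max\{V^\pi,V^{\bar\pi}-\kappa-\zeta\}$.*

**Proof.** The vector $V=V^\pi+\max\{\widehat\Delta-\kappa,0\}$ dominates both terms of the maximum. It suffices to show that its Bellman backup under $\pi'$ is at least $V$.

If $\alpha(s)=0$, the backup is at least $V^\pi(s)=V(s)$. If $\alpha(s)=1$, it is at least
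$$V^{\bar\pi}(s)-\gamma(\kappa+\zeta)\ge V^{\bar\pi}(s)+\zeta-\kappa\ge V(s).\qquad∎$$

**Theorem 12 (Main result).** *Consider a known finite discounted MDP with rewards in $[0,1]$, an initial policy $\pi_0$, and $\epsilon,\delta\in(0,1)$. A randomized algorithm computes stationary policies $\pi_1,\dots,\pi_k$, with $k=O\big(\log\frac{2m}{(1-\gamma)\epsilon}\big)$, such that with probability at least $1-\delta$,*
$$V^{\pi_0}\le V^{\pi_1}\le\dots\le V^{\pi_k},\qquad V^{\pi_k}\ge V^*-\epsilon$$
*in every state. It uses $\widetilde O(\sqrt m)$ evaluations, as defined in Section 2, and $\widetilde O(m^{3/2})$ further operations. Its total cost is $\widetilde O(\mathrm{nnz}\sqrt m)$ operations.*

**Proof.** *Initialization.* The uniform policy has occupancy $x\ge(1-\gamma)/m$. Compute $\hat x$ within a factor two of $x$, and set $r_0=-2/\hat x$. With $V=0$, the uniform policy is $1$-centered for the reward $r_0$.

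Apply Lemma 10 repeatedly with this reward, doubling $\eta$ each time, until $\eta\ge M:=\|r-r_0\|_\infty$. Here $1<M=O(m/(1-\gamma))$. Replace $r_0$ by $r$, and add $M/(1-\gamma)$ to every entry of the certificate $V$. Each entry of $g$ increases by an amount in $[0,2M]$. Since $x$ sums to one, $x^\top g\le4600m\eta+2\eta$. The policy is therefore $\eta$-centered for $r$.

*Improvement.* Apply Lemma 10 repeatedly with reward $r$, halving $\eta$ each time, until the right side of (12) is at most $\epsilon/2$. Starting from $\pi_0$, use each resulting policy as the target in Lemma 11, with $\zeta=(1-\gamma)\epsilon/6$. This gives monotonicity in every state and final error at most $\epsilon$.

*Accuracy.* Lemma 10 is used $O\big(\log\frac{2m}{(1-\gamma)\epsilon}\big)$ times, and each use reduces an occupancy by at most a constant factor. Thus $1/x_i$, $\eta$ and $1/\eta$ remain polynomial in $m/((1-\gamma)\epsilon)$. Evaluations of inverse-polynomial accuracy therefore provide $b$, $\xi'$, and products with $T$ and $T^\top$, to the accuracy required.

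The computed target differs from the exact one by an arbitrarily small inverse polynomial. So does its occupancy, because
$$\|d^{\pi'}-d^\pi\|_1\le\frac{\gamma}{1-\gamma}\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$$
(Metelli et al., 2021, Lemma 1). At worst, the constants $9/4$, $9200$ and $1/16$ in Lemma 10 become $2$, $10^4$ and $1/17$. These suffice for all the preceding steps.

*Cost.* Since $N\le2m$, Theorem 9 gives the stated counts after dividing $\delta$ among its uses. Lemma 1 gives the total cost. ∎

## 7. Discussion and Conclusions

For a known finite MDP, monotone improvement is compatible with polylogarithmic dependence on the horizon, and $\widetilde O(\sqrt m)$ evaluations suffice. The state distribution can be very sensitive to the policy, but Theorem 3 confines the large sensitivities to few directions. These directions can be handled by a small preconditioner that is updated throughout an improvement step.

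The result concerns planning. Its evaluations use auxiliary rewards and inverse-polynomial accuracy, so it gives no sample complexity bound for learning from trajectories. Monotonicity applies to the sequence $\pi_j$. The targets are evaluated only on the model and need not improve monotonically. The cost counts real arithmetic operations and uses fast matrix multiplication, and we make no claim about bit complexity or practical speed.

We have not proved that $\sqrt m$ evaluations are necessary. We also leave open whether $\sqrt m$ can be replaced by $\sqrt n$ when there are many actions.
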